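# Regularization networks: a necessary and sufficient condition for exact weight calculation in linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a regularization network with $n$ data can be computed exactly in $O(n)$ operations if the input is scalar and the kernel has a rational spectrum. We prove the converse for stationary kernels that are real-analytic away from the origin. In this class, exact linear-time calculation is possible only for exponential polynomials in $|t|$ on the line, and only for finite cosine sums in higher dimension. Every other kernel of the class requires $\Omega(n\log n/\log\log n)$ operations for almost every choice of sites, even if all work on the sites is free. For the Gaussian kernel, and for Matérn kernels in dimension at least two, the bound becomes $n(n-1)/4$. We also reduce the dependence on the model order $p$. In exact arithmetic, with fast matrix multiplication and $n\ge p$, half-integer Matérn kernels and splines on the line need $O(np^{1.28}+p^{2.38})$ operations.

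## 1 Introduction

A regularization network (RN) estimates an unknown function by placing one basis function at each observation site [18]. Its weights solve a dense linear system of order $n$, so large data sets can be handled only by exploiting the structure of the kernel.

De Nicolao and Ferrari-Trecate [8] showed that, for a scalar input and a rational spectrum of order $p$, Kalman filtering gives the exact weights in $O(p^3n)$ operations. State-space methods [14], kernel packets [7] and semiseparable matrix algorithms [4, 9, 10, 16] also achieve linear cost, and all rely on the same finite-order structure. The semiseparable algorithms of [4, 10] cost $O(p^2n)$. Working in blocks with fast matrix multiplication, as in [17], gives $O(p^{\omega-1}n)$, where one may take $\omega=2.372$ [2]. For other kernels at scattered sites there are fast approximate methods, such as [3, 19].

These results do not say whether finite order is needed by the problem or only by the methods. The Gaussian kernel is excluded in [8], and an extension to several dimensions is declared impossible there without proof.

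The purpose of this paper is to turn the theorem of [8] into an equivalence and to lower its cost. For stationary kernels analytic away from the origin, we show that finite order is necessary for exact linear-time calculation. The lower bound rests on no complexity conjecture. It allows arbitrary differentiable operations, constants and depth. On the positive side, for the Matérn and spline kernels treated in [8], we reduce the exponent of $p$ in the cost per datum from $\omega-1$ to $2-1/(\omega-1)$, up to logarithms.

The closest earlier argument is that of Shoup and Smolensky [20]. They bound linear circuits by counting linearly independent products of matrix *entries*, which requires a restriction on the depth. We count products of *minors*. Minors are multilinear in the circuit coefficients at any depth, a fact underlying Lindström's lemma [15], and they were used for circuit bounds by Valiant [21]. We are not aware of an earlier use of their products for this purpose. Linearizing a differentiable computation goes back at least to [1]. The transcendence argument behind our quadratic bounds is in the tradition of Motzkin and Belaga, see [6].

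## 2 Preliminaries

A *design* is a list $\underline t=(t_1,\dots,t_n)$ of distinct sites in $\mathbb R^d$. When $d=1$ the sites are given in increasing order, as in [8]. The set $\mathcal T_n$ of designs is open and connected. Indeed, it is convex for $d=1$, and for $d\ge2$ it is the complement of finitely many subspaces of codimension $d$. "Almost every" refers to Lebesgue measure on $\mathcal T_n$.

**Assumption A.** The kernel $h:\mathbb R^d\to\mathbb R$ is continuous, even and positive semidefinite, with $h(0)>0$. It is real-analytic on $\mathbb R^d\setminus\{0\}$.

The rational-spectrum kernels of [8] satisfy this assumption. So do the Matérn, Gaussian, powered exponential, rational quadratic and band-limited kernels.

Given a design, data $y\in\mathbb R^n$ and $\gamma>0$, the RN is $\sum_i\theta_ih(\cdot-t_i)$, where

$$\theta=(H+\gamma I)^{-1}y,\qquad H_{ij}=h(t_i-t_j).\tag{1}$$

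**Definition 1.** For $d=1$, the kernel has *finite order* if $h(t)=g(|t|)$ with

$$g(t)=\sum_{l=1}^r\pi_l(t)e^{\lambda_lt},\tag{2}$$

where the $\lambda_l\in\mathbb C$ are distinct and the $\pi_l$ are nonzero polynomials. Its *order* is $p=\sum_l(1+\deg\pi_l)$. For $d\ge2$, the kernel has finite order if it is a finite sum $\sum_lc_l\cos(\xi_l^Tt)$ with $c_l>0$.

**Remark 1.** By partial fractions, an integrable kernel on the line has finite order exactly when its spectrum is rational. The Matérn kernel of smoothness $p-\frac12$, called $\mathrm{MB}_p$ in [8], has order $p$ and $r=1$.

Our upper bounds count arithmetic operations, comparisons and exponentials. For the lower bounds we allow much more.

**Definition 2.** A *program of length* $\ell$ is a sequence $v_1,\dots,v_{n+\ell}$ with $v_i=y_i$ for $i\le n$ and

$$v_j=\varphi_j(v_{a_j},v_{b_j}),\qquad a_j,b_j<j,\qquad j>n.$$

Each $\varphi_j$ is a real function that is differentiable near the arguments it receives. The program *computes the weights* if $n$ designated terms equal $\theta_1,\dots,\theta_n$ for all $y$ in some nonempty open set. The least length of such a program is denoted by $c(\underline t,\gamma)$.

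**Remark 2.** The program may depend in any way on $h$, $\underline t$ and $\gamma$. Thus kernel values, Kalman gains and matrix factorizations are free, and only operations involving $y$ are counted. Sign tests do not help. On any open set of data, a continuous quantity either vanishes identically or has constant nonzero sign on a smaller open set. An algorithm with boundedly many tests therefore follows a single program on some open set.

## 3 Derivation of the main result

All proofs for this section are in the Appendix. An *off-diagonal minor* is a determinant $\det H[R,K]$ whose row set $R$ and column set $K$ are disjoint and of equal size. The empty minor equals $1$. These minors are analytic functions on $\mathcal T_n$.

The first lemma says that a short program forces relations among them.

**Lemma 1.** *Let Assumption A hold. Each bound below holds for almost every design, simultaneously for all $\gamma>0$.*

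*(i) If $k\ge1$ and the products of $k$ off-diagonal minors span a space of dimension $D$, then*
$$c(\underline t,\gamma)\ge\frac{\log D}{2\log(k+1)}.$$

*(ii) If $E$ off-diagonal entries of $H$ are algebraically independent over $\mathbb R$ as functions on $\mathcal T_n$, then $c(\underline t,\gamma)\ge E/2$.*

The denominator in (i) grows only like $\log k$. The next lemma shows that the numerator can grow linearly in $k$.

**Lemma 2.** *Let $f_1,\dots,f_{2m}$ be linearly independent real-analytic functions on a connected open set $\mathcal U\subseteq\mathbb R^d$, and let $k\ge1$ satisfy $3^k\le m$. Then the products of $k$ minors of the $m\times2m$ matrix $[f_j(x_i)]$ span a space of dimension at least $2^{km/2}$, as functions of $(x_1,\dots,x_m)\in\mathcal U^m$.*

Suitable functions $f_j$ are found among the translates of the kernel.

**Lemma 3.** *Let Assumption A hold and let $q\ge1$. Suppose that $h$ does not have finite order, or that $d=1$ and its order is at least $q$. Then there are distinct points $s_1,\dots,s_q$ such that the functions $h(\cdot-s_j)$ are linearly independent on $\mathcal U$. Here $\mathcal U=(\max_js_j,\infty)$ if $d=1$, and $\mathcal U=\mathbb R^d\setminus\{s_1,\dots,s_q\}$ if $d\ge2$.*

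We turn to the upper bound for $d=1$. We use the classical splitting of a semiseparable operator into a triangular part and a part of finite rank [12]. With $g$ as in (2), put $\kappa(t)=g(t)-g(-t)$. Then

$$H+\gamma I=L+G,\qquad G_{ij}=g(t_j-t_i),\qquad
L_{ij}=\begin{cases}\kappa(t_i-t_j),&i>j,\\ \gamma,&i=j,\\ 0,&i<j.\end{cases}\tag{3}$$

Fix $\omega\in(2,3]$ such that $b\times b$ matrices can be multiplied in $O(b^\omega)$ operations, and set

$$\beta=\frac{\omega-2}{\omega-1}.$$

The notation $\widetilde O$ hides powers of $\log(2p)$ only, and no factor depending on $n$.

**Lemma 4.** *Let $n\ge p$ and let the representation (2) be given.*

*(i) There are $n\times p$ matrices $U,V$ with $G=UV^T$ such that $U$ and $V^T$ can be applied to a vector in $\widetilde O(nr)$ operations.*

*(ii) After $\widetilde O(npr)$ preparatory operations, each system with matrix $L$ can be solved in $\widetilde O(n(r+\sqrt p))$ operations.*

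*(iii) Any $p$ systems with matrix $L$ can be solved together in $\widetilde O(np(r+p^\beta))$ operations.*

The main result follows from these four lemmas.

**Theorem 1.** *Under Assumption A, the weights (1) can be computed exactly in $O(n)$ operations for all designs if and only if $h$ has finite order. More precisely:*

*(a) If $h$ has finite order, $O(n)$ operations suffice for every design and every $\gamma>0$. For $d=1$ and $n\ge p$, given (2), Algorithm 1 uses*
$$\widetilde O\big(np(r+p^\beta)\big)+O(p^\omega)\tag{4}$$
*operations that do not involve $y$. For each data vector it then uses*
$$\widetilde O\big(n(r+\sqrt p)\big)+O(p^2).\tag{5}$$

*(b) Suppose that $h$ does not have finite order. Let $n\ge9$, $m=\lfloor n/3\rfloor$ and $k=\lfloor\log_3m\rfloor$. For almost every design and all $\gamma>0$,*
$$c(\underline t,\gamma)\ \ge\ \frac{km}{4\log_2(k+1)}\ =\ \Omega\!\left(\frac{n\log n}{\log\log n}\right).\tag{6}$$

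**Algorithm 1.**

1. Form $U$ and carry out the preparation of Lemma 4(ii).
2. Compute $L^{-1}U$ by Lemma 4(iii).
3. Form and invert the $p\times p$ matrix $Z=I+V^TL^{-1}U$.
4. Given $y$, solve $Lz=y$.
5. Solve $Lz'=UZ^{-1}V^Tz$ and return $\theta=z-z'$.

Steps 1–3 account for (4), and steps 4–5 for (5). For $r=1$, the total cost per datum is $\widetilde O(p^{3/2})$ with ordinary matrix multiplication, against $p^3$ in [8] and $p^2$ for semiseparable solvers. With $\omega=2.372$ it is $O(p^{1.272})$, against $p^{1.372}$ for their blocked versions. The exponent improves for every $\omega>2$, because $\beta<\omega-2$. No improvement in the upper bound is claimed when $r$ is comparable to $p$.

## 4 Further generalizations

Lemma 1 also limits the dependence on the order, and it gives a much stronger bound for several common kernels.

**Theorem 2.** *Let Assumption A hold. Each bound below holds for almost every design and all $\gamma>0$.*

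*(a) Let $d=1$, let $h$ have order $p\ge6$ and tend to zero at infinity, and let $n\ge2p$. Then $c(\underline t,\gamma)=\Omega(n\log p/\log\log p)$, with an absolute constant.*

*(b) Let $d=1$ and $n\ge2p$. Suppose that (2) holds with $r=p$ and with exponents linearly independent over $\mathbb Q$. Then $c(\underline t,\gamma)\ge p(n-p)/2$.*

*(c) Suppose that $h(t)=\exp\big(-(a+o(1))|t|^\alpha\big)$ as $|t|\to\infty$, where $a,\alpha>0$ and $(d,\alpha)\ne(1,1)$. Then $c(\underline t,\gamma)\ge n(n-1)/4$.*

The proof is in the Appendix. Part (b) shows that (5) is optimal up to logarithms for those kernels. Part (c) is optimal up to a constant, since multiplication by the stored inverse is a program of length at most $n^2$.

The algorithm extends to smoothing splines. For $t,t'\ge0$, the covariance of the $(p-1)$-fold integrated Wiener process is

$$C(t,t')=\int_0^{\min(t,t')}\frac{(t-u)^{p-1}(t'-u)^{p-1}}{((p-1)!)^2}\,du.$$

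Let $G(t,t')$ be the same integral with upper limit $t$. Evaluating beta integrals gives

$$G(t,t')=\sum_{j=0}^{p-1}\frac{(-1)^{p-1-j}\,t^{2p-1-j}\,(t')^j}{j!\,(2p-1-j)!},\qquad
C(t,t')-G(t,t')=\frac{(-1)^p(t-t')_+^{2p-1}}{(2p-1)!}.$$

This is a splitting of the form (3). Here $\kappa$ is a polynomial of degree $2p-1$, and $U,V$ consist of scaled Vandermonde columns. The proof of Lemma 4 covers this case, so (4) and (5) hold with $r=1$.

Stationarity enters the proof of (6) only through Lemma 3. Thus (6) also holds for a nonstationary kernel $C$ on an open interval, analytic off the diagonal, provided that arbitrarily many functions $C(\cdot,s_j)$ can be chosen linearly independent to the right of all the $s_j$.

## 5 Examples

Table 1 collects consequences of the two theorems.

| Kernel | $d$ | Lower bound | Upper bound |
|---|---|---|---|
| $\mathrm{MB}_p$, with $p\ge6$, $n\ge2p$ | $1$ | $\Omega(n\log p/\log\log p)$ | $\widetilde O(n\sqrt p)+O(p^2)$ |
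| $\sin t/t$ | $1$ | $\Omega(n\log n/\log\log n)$ | $O(n\log^2n)$ |
| Matérn, $\nu-\frac12\notin\mathbb Z$ | $1$ | $\Omega(n\log n/\log\log n)$ | $n^2$ |
| Rational quadratic | any | $\Omega(n\log n/\log\log n)$ | $n^2$ |
| Gaussian | any | $n(n-1)/4$ | $n^2$ |
| Matérn, any $\nu>0$ | $\ge2$ | $n(n-1)/4$ | $n^2$ |

*Table 1. Bounds on $c(\underline t,\gamma)$ for almost every design.*

The Matérn spectrum on the line is proportional to $(1+\tau^2\xi^2)^{-\nu-1/2}$, which is rational only for half-integer $\nu$. The rational quadratic kernel and $\sin t/t$ tend to zero, but not exponentially, so neither has finite order. The last two rows follow from Theorem 2(c), with $\alpha=2$ and $\alpha=1$ respectively.

The second row shows that the general bound (6) is sharp up to a factor $\log n\log\log n$. Its upper bound is a standard displacement argument. Put $T=\operatorname{diag}(t_i)$, $A=H+\gamma I$ and $M=A^{-1}$. The matrix $TA-AT$ has entries $\sin(t_i-t_j)$ and hence rank at most two. So does $TM-MT=-M(TA-AT)M$. Therefore $M_{ij}=u_i^Tv_j/(t_i-t_j)$ for $i\ne j$, with $u_i,v_j\in\mathbb R^2$. Applying $M$ reduces to diagonal scalings and two families of sums $\sum_{j\ne i}x_j/(t_i-t_j)$, each of which costs $O(n\log^2n)$ operations [11].

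## 6 Concluding remarks

Among stationary kernels analytic away from the origin, finite order is necessary and sufficient for exact weight calculation in linear time. For integrable kernels of this class, the condition means a scalar input and a rational spectrum.

The lower bounds concern exact weights and do not restrict approximate methods. They also leave out a null set of designs, which may contain regular grids. Piecewise polynomial kernels, and additive or tensor-product kernels with singularities along the coordinate hyperplanes, fall outside Assumption A and are not classified here. Finally, Algorithm 1 uses growing exponentials. It is a result on operation counts, and we make no claim about its floating-point stability.

## Appendix

We use repeatedly that a nonzero real-analytic function on a connected open set vanishes only on a null set.

**Proof of Lemma 1.** Put $A=H+\gamma I$ and $M=A^{-1}$. Differentiate a program of length $\ell$ at a point of the open set where it computes the weights. The chain rule gives

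$$M=P(I-W)^{-1}Q.$$

Here $Q$ inserts the inputs and $P$ selects the outputs. The matrix $W$ is strictly lower triangular and vanishes outside at most $2\ell$ positions. Call these positions, together with $P$ and $Q$, the *pattern* of the program. There are finitely many patterns of each length.

Fix a pattern and regard the entries of $W$ in these positions as indeterminates. Since $\det(I-W)=1$, the Schur complement formula gives

$$\det M[R,K]=\det\begin{bmatrix}I-W&Q_K\\-P_R&0\end{bmatrix},\tag{7}$$

where $P_R$ and $Q_K$ contain the indicated rows and columns. Each indeterminate occurs in one entry on the right. Hence every minor of $M$ has degree at most one in each indeterminate. All products of $k$ minors therefore lie in a space of polynomials of dimension at most $(k+1)^{2\ell}$.

For disjoint $R$ and $K$, Jacobi's identity for complementary minors gives

$$\det H[R,K]=\det A[R,K]=\pm\frac{\det M[K^c,R^c]}{\det M},\tag{8}$$

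with a sign that depends only on $R$ and $K$.

(i) Suppose that $(k+1)^{2\ell}<D$. Choose $D$ linearly independent products of $k$ off-diagonal minors. In each product, replace every factor by the signed numerator in (8). The resulting $D$ polynomials satisfy a nontrivial linear relation whose coefficients do not depend on the design or on $\gamma$.

Divide this relation by $(\det M)^k$. The same combination of the original products then vanishes at every design that admits, for some $\gamma$, a program with this pattern. That combination is a nonzero analytic function on $\mathcal T_n$, so these designs form a null set. The union over the finitely many patterns with $(k+1)^{2\ell}<D$ is null.

(ii) Suppose that $2\ell<E$. A pattern for which $\det M$ is the zero polynomial never occurs. For any other pattern, (8) expresses the $E$ entries as rational functions of at most $2\ell$ indeterminates. These functions satisfy a nonzero polynomial relation. By algebraic independence, that polynomial in the entries of $H$ is a nonzero analytic function on $\mathcal T_n$. We conclude as in (i). $\square$

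**Proof of Lemma 2.** Expand the functions in Taylor series at one point of $\mathcal U$. The series are linearly independent because $\mathcal U$ is connected. Order exponent vectors lexicographically. This is a well-order compatible with addition. Hence each nonzero series has a *least exponent*, least exponents add under multiplication, and series with distinct least exponents are linearly independent.

By Gaussian elimination, replace the $f_j$ by a basis of their span with least exponents

$$a_1<a_2<\dots<a_{2m}\qquad\text{in }\mathbb N^d.$$

By the Cauchy–Binet formula, this does not change the span of the products of minors.

Order $(\mathbb N^d)^m$ lexicographically, with slot $i$ belonging to $x_i$. Consider the minor with rows $i_1<\dots<i_u$ and columns $j_1<\dots<j_u$. In its expansion, the term of a permutation $\sigma$ has least exponent $a_{j_{\sigma(v)}}$ in slot $i_v$ and zero in the unused slots. The identity permutation gives the strictly smallest such vector. So the least exponent of the minor has $a_{j_v}$ in slot $i_v$.

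Choose offsets $o_1,\dots,o_k$ independently and uniformly in $\{1,\dots,m\}$. Call row $i$ *good* if the $2^k$ subset sums of $a_{i+o_1},\dots,a_{i+o_k}$ are distinct. A row that is not good satisfies

$$\sum_l\epsilon_la_{i+o_l}=0\qquad\text{for some nonzero }\epsilon\in\{-1,0,1\}^k.$$

Fix $\epsilon$ and an index $l$ with $\epsilon_l\ne0$. Given the other offsets, at most one value of $o_l$ satisfies this equation, so it has probability at most $1/m$. Up to sign there are fewer than $3^k/2\le m/2$ vectors $\epsilon$. Each row is therefore good with probability at least $1/2$, and we can fix offsets for which at least $m/2$ rows are good.

For arbitrary sets $R_1,\dots,R_k$ of good rows, form

$$\prod_{l=1}^k\det\,[f_j(x_i)]_{i\in R_l,\ j\in R_l+o_l}.\tag{9}$$

Slot $i$ of its least exponent is $\sum_{l:\,i\in R_l}a_{i+o_l}$. For a good row, this sum determines the set $\{l:i\in R_l\}$. Different choices of $(R_1,\dots,R_k)$ thus give different least exponents. The products (9) are therefore linearly independent, and there are at least $2^{km/2}$ of them. $\square$

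**Proof of Lemma 3.** Let $d=1$, and let $\mathcal E$ be the span of the functions $h(\cdot+s)$, $s>0$, on $(0,\infty)$. If $\dim\mathcal E\ge q$, we are done. Otherwise $\mathcal E$ is finite-dimensional and hence closed under pointwise limits. It then contains $h$. Being invariant under positive shifts of the argument, it is also closed under differentiation. So $h$ satisfies a linear differential equation with constant coefficients of order at most $\dim\mathcal E$. It follows that $h$ has finite order smaller than $q$, contrary to the hypothesis.

Let $d\ge2$. By continuity, independence on $\mathcal U$ is the same as independence on $\mathbb R^d$. If every $q$ translates are dependent, all matrices $[h(t_i-t_j)]$ have rank less than $q$. By Bochner's theorem, these are the Gram matrices of the functions $\xi\mapsto e^{\mathrm i\xi^Tt_j}$ in $L^2(\mu)$, where $\mu$ is the spectral measure of $h$. Such functions span a dense subspace, so $\dim L^2(\mu)<q$. Thus $\mu$ has finite support and $h$ has finite order, again a contradiction. $\square$

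**Proof of Lemma 4.** We use the following standard bounds over $\mathbb C$ [5, 6].

- Polynomials of degree less than $q$ can be multiplied in $O(q\log 2q)$ operations. The same bound holds for applying a $q\times q$ Hankel matrix.
- A polynomial of degree less than $q$ can be evaluated at $b$ points in $O((b+q)\log^2(b+q))$ operations. The same bound holds for the transposed map $x\mapsto(\sum_jx_jt_j^v)_{0\le v<q}$.
- A nonsingular $b\times b$ matrix can be inverted in $O(b^\omega)$ operations.

For a polynomial $\pi(t)=\sum_uc_ut^u$ we have

$$\pi(t-t')e^{\lambda(t-t')}=\sum_{u,v}\frac{t^ue^{\lambda t}}{u!}\,\big[(u+v)!\,c_{u+v}\big]\,\frac{(-t')^ve^{-\lambda t'}}{v!}.$$

The middle factor is a Hankel matrix. Let $\phi$ be a sum of at most $2r$ terms $\pi(t)e^{\lambda t}$, of total order at most $2p$. Summing the identity gives

$$[\phi(t_i-t_j)]=XBY^T,\tag{10}$$

where $B$ is block diagonal with Hankel blocks and its size is the total order. The matrices $X$ and $Y$ each consist of at most $2r$ scaled Vandermonde blocks. Applying $B$ costs $\widetilde O(p)$. For a set $R$ of at most $p$ sites, applying $X_R$ or $Y_R^T$ costs

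$$\widetilde O(r|R|+p).\tag{11}$$

(i) Take $\phi(t)=g(-t)$, $U=XB$ and $V=Y$. Split the sites into $O(n/p)$ consecutive segments of length at most $p$, and apply (11) to each.

For (ii) and (iii), take $\phi=\kappa$ and solve $Lz=y$ one segment at a time. Maintain the sum of $Y_R^Tz_R$ over the completed segments. By (10), the effect of all completed segments on the next one is obtained by applying $B$ and the relevant rows of $X$ to this sum. These steps cost $\widetilde O(nr)$ per right-hand side.

Within a segment, solve for the first half, subtract its effect on the second half using (10), and solve for the second half. This is the halving scheme of [13]. Stop when the pieces have length at most $b$, where $1\le b\le p$. At depth $j$ there are $O(2^jn/p)$ pieces, so by (11) that depth costs $\widetilde O(nr+2^jn)$. Since $2^j=O(p/b)$, all depths together cost

$$\widetilde O\big(n(r+p/b)\big)\tag{12}$$

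per right-hand side.

There remain $O(n/b)$ triangular diagonal blocks of size at most $b$, with diagonal $\gamma$. Their $O(nb)$ entries below the diagonal are values of $\kappa$. Evaluating them in batches of $p$ costs $\widetilde O(nbr)$. Inverting all the blocks costs $O(nb^{\omega-1})$.

(ii) Take $b=\lceil\sqrt p\,\rceil$. Forming and inverting the blocks costs $\widetilde O(npr)$. Applying their inverses costs $O(nb)$ per right-hand side. Adding (12) gives the claim.

(iii) Take $b=\lceil p^{1/(\omega-1)}\rceil$ and process the $p$ right-hand sides together. Forming and inverting the blocks again costs $\widetilde O(npr)$. Each inverse now multiplies a matrix with $p$ columns, at cost $O(pb^{\omega-1})$. Together with (12), the total is

$$\widetilde O\big(np\,(r+p/b+b^{\omega-2})\big)=\widetilde O\big(np\,(r+p^\beta)\big).\qquad\square$$

**Proof of Theorem 1.** (a) Let $d=1$. By (3), $\det(H+\gamma I)=\gamma^n\det Z$, so $Z$ is nonsingular. The Woodbury identity

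$$(L+UV^T)^{-1}=L^{-1}-L^{-1}UZ^{-1}V^TL^{-1}$$

shows that Algorithm 1 returns $\theta$.

Forming $U$, and forming $Z$ from $L^{-1}U$, each take $p$ applications of Lemma 4(i). Adding the preparation in Lemma 4(ii), the solves in Lemma 4(iii) and the inversion of $Z$ gives (4). Steps 4 and 5 use two solves with $L$ and one product with each of $V^T$, $Z^{-1}$ and $U$. This gives (5).

For $d\ge2$, the cosine addition formula gives $H=FF^T$, where $F$ has a fixed number of columns. The Woodbury identity then yields the weights in $O(n)$ operations.

(b) Use the first $2m$ sites as columns and the next $m$ sites as rows. Lemma 3 with $q=2m$ provides positions for the column sites at which the translates of $h$ are independent on $\mathcal U$. Fix these positions, in increasing order if $d=1$.

Lemma 2 gives at least $2^{km/2}$ products of $k$ off-diagonal minors that are independent on $\mathcal U^m$. By analyticity they remain independent on the open subset where the row sites are distinct, and increasing if $d=1$. Each such configuration extends to a design of $n$ sites. Hence the products are independent on $\mathcal T_n$, and Lemma 1(i) gives (6).

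The bound (6) is superlinear, so the equivalence follows from (a), (b) and Remark 2. $\square$

**Proof of Theorem 2.** (a) Put $m=\lfloor p/2\rfloor$, $k=\lfloor\log_3m\rfloor$ and $N=\lfloor n/(3m)\rfloor$. Take $N$ consecutive groups of $3m$ sites. As in the preceding proof, Lemmas 2 and 3 give a family of at least $2^{km/2}$ independent products of $k$ off-diagonal minors within each group.

Choose one product from each group. For $l=1,\dots,k$, merge the $l$-th factors into one off-diagonal minor of $H$, by taking the union of their row sets and the union of their column sets. Multiply the $k$ merged minors.

Now translate the groups apart. Since $h$ tends to zero, each merged submatrix tends to a block diagonal matrix. The merged product therefore tends to the product of the $N$ chosen functions. These limits are linearly independent, being products of independent functions of disjoint sets of variables. Any linear relation among the merged products would pass to the limit, so there is none.

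Thus $D\ge2^{Nkm/2}$. Since $Nm\ge n/6$, Lemma 1(i) gives

$$c(\underline t,\gamma)\ge\frac{nk}{24\log_2(k+1)}.$$

(b) Here $g(t)=\sum_lc_le^{\lambda_lt}$ with all $c_l\ne0$. Put $z_{il}=e^{\lambda_lt_i}$. For $j\le p<i$,

$$H_{ij}=\sum_lc_lz_{il}z_{jl}^{-1}.$$

The $\lambda_l$ are rationally independent, so distinct Laurent monomials in the $z_{il}$ are exponentials of distinct linear forms in $\underline t$. They are therefore linearly independent on $\mathcal T_n$.

A polynomial relation among these $p(n-p)$ entries would thus hold for arbitrary nonzero complex values of the $z_{il}$. By continuity it would hold for every product of an $(n-p)\times p$ matrix and a $p\times p$ matrix, and hence for every $(n-p)\times p$ matrix. The relation is therefore trivial, and Lemma 1(ii) applies.

(c) For a nonzero integer array $(m_{ij})_{i<j}$, consider the analytic function $\sum_{i<j}m_{ij}|t_i-t_j|^\alpha$ on $\mathcal T_n$. Its mixed derivative in $t_i$ and $t_j$ is $-m_{ij}$ times the Hessian of $|x|^\alpha$ at $x=t_i-t_j$. That Hessian has the eigenvalue $\alpha(\alpha-1)|x|^{\alpha-2}$, and for $d\ge2$ also the eigenvalue $\alpha|x|^{\alpha-2}$. It is nonzero because $(d,\alpha)\ne(1,1)$.

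The function therefore vanishes only on a null set. There are countably many integer arrays, so some design has rationally independent numbers $|t_i-t_j|^\alpha$, $i<j$.

Dilate this design by a factor $\tau\to\infty$. A monomial in the entries of $H$ then satisfies

$$\prod_{i<j}H_{ij}^{m_{ij}}=\exp\Big(-a\tau^\alpha\Big(\sum_{i<j}m_{ij}|t_i-t_j|^\alpha+o(1)\Big)\Big).$$

Distinct monomials have distinct decay rates. In any nonzero polynomial one monomial eventually dominates the others, so the polynomial does not vanish identically on $\mathcal T_n$. The $n(n-1)/2$ entries above the diagonal are thus algebraically independent, and Lemma 1(ii) completes the proof. $\square$
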